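# Minimax estimation of an expanding map from the indices of its nearest neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

At each time, the nearest neighbor estimator of a deterministic dynamical system selects the index of the closest earlier state. We ask what these indices reveal when the states themselves are hidden. We consider $C^\infty$ expanding maps of the flat torus $\mathbb T^d$, with known bounds on the expansion and on the derivatives, started from a uniform random point. For $d\ge2$ and every $\epsilon>0$, the first $n$ indices determine the map up to an isometry, with uniform error $n^{-1+\epsilon}$ and probability tending to one. Near any such map, no estimator has a minimax error of smaller order than $1/(n\log n)$. On the circle the lower bound becomes $(\log n)^{-7}$, so that no polynomial rate is possible.

***Index Terms*** **— Deterministic dynamical system, nearest neighbor, minimax bound, Voronoi tessellation, ordinal embedding, expanding map.**

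**AMS Classification: 62G05, 62C20, 37D20, 37M10.**

## 1 Introduction

Let $X_1,X_2,\dots$ be generated by
$$X_{i+1}=\phi(X_i),\qquad i\ge1,\tag{1.1}$$
where $\phi$ is unknown. Write $i_n(x)$ for the index of the Voronoi cell of $X_1,\dots,X_n$ that contains $x$. The nearest neighbor estimator of $\phi(x)$ is $X_{i_n(x)+1}$, which is the forecast by analogues of Lorenz [13]. Guerre and Maës [6] on the interval, and Berlinet and Biau [2] on the cube, showed under suitable hypotheses that it attains the local minimax rate over $C^1$ maps. That rate is given by the spacings of the observations.

This estimator uses two kinds of information: the combinatorial index $i_n$, and the coordinates of the states. In the present paper we discard the coordinates. We only observe the integers
$$a_u=i_{u-1}(X_u),\qquad u=2,\dots,n,\tag{1.2}$$
that is, the date of the best analogue of each state. *Do these integers determine $\phi$, and at what rate?*

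The data form a labelled tree with no lengths on its edges. They are unchanged by isometries, so we can at best recover $\phi$ up to isometric conjugacy. For smooth expanding maps of the torus of dimension $d\ge2$, we show that this is possible and that the minimax rate is $n^{-1+o(1)}$ (Theorems 3.1 and 3.2). The exponent does not depend on $d$. On this class the indices alone thus give a better accuracy than the nearest neighbor estimator, which sees the states and has an error of order at least $n^{-1/d}$. In dimension one there is no polynomial rate.

Two lines of work are close to this question. The first concerns recurrence plots, which record for *all* pairs of states whether their distance is below a fixed threshold. Thiel, Romano and Kurths [18] and Hirata, Horai and Aihara [8] proposed reconstruction algorithms, and Khor and Small [10] did so for $k$-nearest neighbor networks. Robinson and Thiel [15] proved that, under a separation condition, recurrences determine the dynamics up to a homeomorphism. Their theorem gives neither the metric nor a rate.

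The second is ordinal embedding. Kleindessner and von Luxburg [11] proved that the set of all distance comparisons asymptotically determines a point cloud up to similarity. Rates were obtained by Arias-Castro [1] and, on the line, by Ellenberg and Jain [5]. With local information only, the guarantees in [1] and in Hashimoto, Sun and Jaakkola [7] require a number of neighbors per point that grows like a power of $n$. These papers assume no dynamics. Here the dynamics allows us to work with a single neighbor. We know of no earlier identifiability result or rate for the data (1.2).

Section 2 fixes the framework and defines the estimator. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains the proofs.

## 2 Expanding maps and nearest neighbor indices

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and for the induced distance to $0$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Lebesgue measure is $\lambda$, and $B(x,r)$ is a closed ball. Given $\kappa>1$ and constants $L_1,L_2,\dots$, let $\mathcal E$ be the class of $C^\infty$ maps $\psi:\mathbb T^d\to\mathbb T^d$ such that
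$$\|\mathrm d\psi(x)v\|\ge\kappa\|v\|\ \text{ for all }x,v,\qquad\|\mathrm d^s\psi\|_\infty\le L_s\ \text{ for all }s\ge1.$$
We assume that $\mathcal E$ is not empty and put $L=L_1$. A smooth map is called *expanding* if it belongs to such a class.

Every lift $\Psi$ of $\psi\in\mathcal E$ is a diffeomorphism of $\mathbb R^d$ whose inverse is $\kappa^{-1}$-Lipschitz. It satisfies $\Psi(x+e)=\Psi(x)+A_\psi e$ for $e\in\mathbb Z^d$, with $A_\psi$ an integer matrix. With $\epsilon_0=1/(4L)$, it follows that
$$\|\psi(x)-\psi(y)\|\ge\kappa\|x-y\|\quad\text{whenever }\|x-y\|\le\epsilon_0.\tag{2.1}$$
By the entropy bound of Kolmogorov and Tikhomirov [12], for every $s\ge1$, $T\ge1$ and $\tau\le1$, the lifts with $\|\Psi(0)\|\le T$ can be split into at most
$$(CT/\tau)^d\exp(C_s\tau^{-d/s})\tag{2.2}$$
sets of uniform diameter at most $\tau$.

The isometries of $\mathbb T^d$ are the maps $g(x)=Ox+b$ with $O$ an orthogonal integer matrix. Our loss is the pseudo-distance
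$$\Delta(\psi,\phi)=\min_{g\text{ isometry}}\|\psi\circ g-g\circ\phi\|_\infty.$$
Under $P_\phi$, the point $X_1$ is uniform on $\mathbb T^d$ and (1.1) holds. Ties in (1.2) go to the smallest index.

### 2.2 Admissible pairs

Throughout, $\ell=\lceil\log^2n\rceil$.

**Definition 2.1** *Let $\psi\in\mathcal E$, $y\in\mathbb T^d$ and $Y_i=\psi^{i-1}(y)$. The pair $(\psi,y)$ is* admissible *for $a_2,\dots,a_n$ if, for $2\le u\le n$,*

- **A1** *$Y_{a_u}$ is a nearest point to $Y_u$ among $Y_1,\dots,Y_{u-1}$;*
- **A2** *$n^{-3}\le\|Y_u-Y_{a_u}\|\le(\ell^2/u)^{1/d}$.*

*The estimator $\hat\phi_n$ is the map of any admissible pair, or a fixed element of $\mathcal E$ if there is none.*

Condition **A1** says that the pair reproduces the data. Condition **A2** rules out degenerate explanations, such as an orbit that stays at a fixed point.

## 3 Nonparametric estimation from the indices

### 3.1 Upper bound

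**Theorem 3.1** *Let $d\ge2$ and $\epsilon>0$. With $P_\phi$-probability tending to one, uniformly in $\phi\in\mathcal E$, the pair $(\phi,X_1)$ is admissible, and for every admissible pair $(\psi,y)$ there is an isometry $g$ such that*

(a) $\|\psi\circ g-g\circ\phi\|_\infty\le n^{-1+\epsilon}$;

(b) *$\|Y_u-g(X_u)\|\le n^{-1+\epsilon}$ for all but at most $n^\epsilon$ times $u\in[n/2,n]$.*

*In particular, $\sup_{\phi\in\mathcal E}P_\phi\big(\Delta(\hat\phi_n,\phi)>n^{-1+\epsilon}\big)\to0$.*

The theorem clearly remains true if $X_1$ has any density bounded by a fixed constant. It concerns information only: we do not claim that $\hat\phi_n$ can be computed efficiently.

**Corollary 3.1** *Let $\phi$ and $\psi$ be $C^\infty$ expanding maps of $\mathbb T^d$, $d\ge2$. The laws of $(a_u)_{u\ge2}$ under $P_\phi$ and $P_\psi$ are equal if the maps are conjugate by an isometry, and mutually singular otherwise.*

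Indeed, both maps lie in a common class $\mathcal E$. If $\Delta(\psi,\phi)>0$, the probability that $\Delta(\hat\phi_n,\phi)<\Delta(\psi,\phi)/2$ tends to $1$ under $P_\phi$ and to $0$ under $P_\psi$.

### 3.2 Lower bounds

As in [6] and [2], the alternatives are conjugates of $\phi$. Put
$$\epsilon_n=\frac1{n\log n}\ \text{ if }d\ge2,\qquad\epsilon_n=\frac1{(\log n)^7}\ \text{ if }d=1.$$

**Theorem 3.2** *Let $d\ge1$ and let $\phi$ be a $C^\infty$ expanding map of $\mathbb T^d$. There is a smooth vector field $V$ such that the maps $\phi_t=h_t\circ\phi\circ h_t^{-1}$, with $h_t(x)=x+tV(x)$, have the following property. For every small enough $t_0>0$ there is $c>0$ such that, for large $n$,*
$$\inf_{\hat\psi_n}\ \sup_{0\le t\le t_0}P_{\phi_t}\big(\Delta(\hat\psi_n,\phi_t)>c\,\epsilon_n\big)\ge\frac12,$$
*where the infimum is over all estimators based on $a_2,\dots,a_n$.*

For small $t_0$, the maps $\phi_t$ lie in one class $\mathcal E$ and in any prescribed $C^1$ neighborhood of $\phi$. On any class containing such a family, the minimax rate is therefore $n^{-1+o(1)}$ when $d\ge2$. We do not decide whether consistent estimation is possible when $d=1$.

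The contrast has a simple heuristic explanation. If $d\ge2$, a change of coordinates of size $t$ distorts small triangles by a relative amount $t$, and so alters about $tn$ indices. On the circle, every smooth change of coordinates is a similarity to first order.

## 4 An example

Take the map $\phi(x,y)=(3x+y,\,x+3y)$ of $\mathbb T^2$ studied in [2], and let $\psi(x,y)=(4x,\,2y)$. The map $f(x,y)=(x+y,\,x-y)$ satisfies $f\circ\phi=\psi\circ f$ and locally multiplies distances by $\sqrt2$. It sends orbits of $\phi$ to orbits of $\psi$ and preserves every distance comparison between nearby points.

However, $\phi$ and $\psi$ are not conjugate by an isometry, because a signed permutation conjugates a diagonal matrix to a diagonal matrix. By Corollary 3.1, the indices distinguish them. The reason is that $f$ identifies points differing by $(1/2,1/2)$, which creates nearest neighbors absent from the original orbit. This is the effect used in Step 7 below.

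## 5 Proofs of the results

Fix $\eta>0$, small in terms of $d,\kappa,L$, and set
$$\rho=n^{-(1+\eta)/d},\qquad\bar\rho=n^{-(1-\eta)/d},\qquad N=\lfloor n^{1-2\eta}\rfloor,\qquad\tau=n^{-10}.$$
Constants $c,C>0$ may depend on $\mathcal E$. We write $A\lesssim B$ if $A\le n^{K\eta}B$ for large $n$, where $K$ depends on $d,\kappa,L$ *but not on $\eta$*. All statements are for large $n$, uniformly in $\phi\in\mathcal E$. We fix a lift $\Phi$ of $\phi$ with $\Phi(0)\in[0,1)^d$.

### 5.1 The orbit as a random sample

Since $X_1$ determines the whole orbit, we condition on a slightly blurred copy of it. Let $\zeta_1,\zeta_2,\dots$ be independent of each other and of $X_1$, with density proportional to $e^{-\|z\|}$ on $\mathbb R^d$. Put
$$\xi_i=X_i+\kappa^{-\ell}\zeta_i\in\mathbb T^d,\qquad\mathcal F_i=\sigma(\xi_1,\dots,\xi_i),$$
with $\mathcal F_i$ trivial for $i\le0$.

**Lemma 5.1** *There is $C_0$ such that each of the following has a density with values in $[1/C_0,C_0]$: the point $X_i$; the difference $X_i-X_j$ for $i\ne j$; and the point $\xi_i$ conditionally on $\mathcal F_{i-\ell}$. Moreover, $\log|\det\mathrm d\Phi^{-k}|$ is $C$-Lipschitz, uniformly in $k\ge0$.*

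**Proof of Lemma 5.1**

The last claim follows from the chain rule and a geometric series. For the others, note that a probability density $p$ on $\mathbb R^d$ with $p(x)\le Cp(y)$ whenever $\|x-y\|\le\sqrt d$ projects to a density on $\mathbb T^d$ with values in $[1/C,C]$.

Realize $X_1$ as the projection of a point $\tilde X_1$ with density $e^{-\|x\|}/\sum_{e\in\mathbb Z^d}e^{-\|x+e\|}$. Then $\tilde X_i=\Phi^{i-1}(\tilde X_1)$ has a density with $C$-Lipschitz logarithm. For $j<i$, the difference $\tilde X_i-\tilde X_j$ is the image of $\tilde X_i$ under $\mathrm{Id}-\Phi^{-(i-j)}$, a diffeomorphism with bi-Lipschitz constants $1\pm\kappa^{-1}$. This proves the first two claims.

Conditioning on the points $\tilde\xi_j=\tilde X_j+\kappa^{-\ell}\zeta_j$, $j\le i-\ell$, multiplies the density of $\tilde X_i$ by a constant times
$$\prod_{j\le i-\ell}\exp\big(-\kappa^\ell\|\tilde\xi_j-\Phi^{-(i-j)}(x)\|\big).$$
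The logarithm of this factor has Lipschitz constant at most $\sum_{s\ge0}\kappa^{-s}$. The resulting bounds on $\mathbb T^d$ persist when we add independent noise and condition on less. ■

Let $f_u:\mathbb T^d\to[0,b]$ be random functions, with $f_u$ measurable with respect to $\mathcal F_{u-\ell}$. With probability at least $1-2\ell e^{-t}$,
$$\frac1{2C_0}\sum_u\int f_u-\ell bt\ \le\ \sum_uf_u(\xi_u)\ \le\ 2C_0\sum_u\int f_u+\ell bt.\tag{5.1}$$
To see this, use $Ee^Z\le e^{2EZ}$ and $Ee^{-Z}\le e^{-EZ/2}$, valid for $0\le Z\le1$, conditionally along each residue class modulo $\ell$. Then apply Markov's inequality.

Call a time $u\le n$ *exceptional* if $\|X_u-X_j\|\le10\max\{\bar\rho,(\ell^2/u)^{1/d}\}$ for some $j$ with $0<|j-u|\le\ell$.

**Lemma 5.2** *With probability tending to one, the following hold for times at most $n$.*

- **R1** *$\|\xi_i-X_i\|\le\kappa^{-\ell/2}$, and $\|X_i-X_j\|\ge n^{-3}$ for $i\ne j$.*
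- **R2** *For $u\ge2$, every point is within $(\ell^2/u)^{1/d}$ of $\{X_1,\dots,X_{u-1}\}$.*
- **R3** *At most $n^{2\eta}$ times are exceptional.*
- **R4** *For distinct $j,k\le u-\ell$, the distances $\|\xi_u-\xi_j\|$ and $\|\xi_u-\xi_k\|$ differ by more than $\tau$.*
- **R5** *A ball of radius $\bar\rho$ contains at most $n^{2\eta}$ of the $\xi_i$. Among $N$ consecutive $\xi_i$, fewer than $\ell^3$ lie in any ball of radius $2\ell^3\bar\rho$. Among $\lfloor N/3\rfloor$ consecutive $\xi_i$, at least $n^{1/3}$ lie in each ball of radius $n^{-1/(2d)}$.*

**Proof of Lemma 5.2**

Properties **R1** and **R3** follow from Lemma 5.1 and Markov's inequality. In particular, the expected number of exceptional times is at most $C\ell(n^\eta+\ell^2\log n)$. For **R2** and **R5**, apply (5.1) with $t=c\ell$ to indicators of balls centered on a grid of polynomial size.

For **R4**, the set of $x$ whose distances to $y$ and $z$ differ by at most $\tau$ is covered by boundedly many slabs of width $C\tau/\|y-z\|$. Conditioning on $\mathcal F_{u-\ell}$ and summing over triples bounds the probability of failure on **R1** by $Cn^6\tau$. ■

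We denote this event by $\Omega$. On $\Omega$, the pair $(\phi,X_1)$ is admissible.

Call a Borel function $w:(\mathbb T^d)^q\to[0,1]$, $q\le4$, *local* if, once any one argument is fixed, $w$ vanishes unless all the others lie in a union of $C$ balls of radius $\bar\rho$. These balls may depend on the fixed argument. Given intervals of times $I_1,\dots,I_q$, let $U(w)$ be the sum of $w(\xi_{i_1},\dots,\xi_{i_q})$ over the tuples with $i_s\in I_s$ whose times differ pairwise by at least $\ell$. Put $\Pi=|I_1|\cdots|I_q|$.

**Lemma 5.3** *Let $I_0,\dots,I_q\subset[1,n]$ be intervals, with earliest time $i_*$, and let $w$ be local and $\mathcal F_{i_*-\ell}$-measurable. On $\Omega$, outside an event of probability at most $\exp(-n^{4\eta})$:*

(a) $U(w)\le C\,\Pi\int w+n^{20\eta}$.

(b) *Suppose that $q\le3$ and that $I_1,\dots,I_q$ are in increasing order, with gaps at least $\ell$. Let $Z(x)$, $x\in(\mathbb T^d)^q$, be given sets such that $|I_0|\lambda(Z(x))\le Cn^{-\eta}$ and $w(x)\mathbf 1_{Z(x)}(y)$ is local. Call a tuple* isolated *if no $i\in I_0$ that differs by at least $\ell$ from all its times has $\xi_i\in Z(\xi_{i_1},\dots,\xi_{i_q})$. Then the isolated tuples contribute at least $c\,\Pi\int w-n^{20\eta}$ to $U(w)$.*

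**Proof of Lemma 5.3**

We use induction on $q$, the case $q=1$ being (5.1) with $t=2n^{4\eta}$. For (a), it is enough by symmetry to treat the terms in which $i_q$ is the largest time. They equal $\sum_{u\in I_q}f_u(\xi_u)$, where $f_u(x)$ is the sum of $w(\xi_{i_1},\dots,\xi_{i_{q-1}},x)$ over the allowed times at most $u-\ell$. By **R5**, $f_u\le b=Cn^{6\eta}$ on $\Omega$, so we may apply (5.1) to $\min(f_u,b)$.

Now $\int f_u\le U(w')$, where $w'=\int w\,\mathrm dx_q$ is local and bounded by $C\bar\rho^d$. Apply the induction hypothesis to $w'/(C\bar\rho^d)$. Each step multiplies the earlier additive error by $C|I_q|\bar\rho^d\le Cn^\eta$ and adds $C\ell n^{10\eta}$. The final error is at most $n^{14\eta}$, which proves (a).

Under the assumptions of (b) we have $\int f_u=U(w')$, and the same induction gives $U(w)\ge c\,\Pi\int w-n^{14\eta}$. Subtract the upper bound for $w(x)\mathbf 1_{Z(x)}(y)$, with $y$ indexed by $I_0$. Its main term is at most $Cn^{-\eta}\Pi\int w$. ■

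Below, Lemma 5.3 is applied to at most $\exp(2n^{3\eta})$ functions. We may therefore assume that all its conclusions hold together.

### 5.2 A rigidity lemma

Let $\mathcal S$ be the set of matrices $\mu O$ with $\mu\ge0$ and $O$ orthogonal, and write $B_r=B(0,r)\subset\mathbb R^d$. The next lemma says that a map preserving most distance comparisons is close to a similarity. The error is *linear* in the measure of the violated comparisons. The last part of its proof combines the self-correction argument of Blum, Luby and Rubinfeld [3] with stability of the Cauchy equation in the sense of Hyers [9].

**Lemma 5.4** *Let $d\ge2$, $\gamma>0$, and let $f:B_{40}\to B_1$ be Borel. Let $\delta$ be the measure of the set of* discordant *triples, those with*
$$\|x-y\|<\|x-z\|\quad\text{and}\quad\|f(x)-f(y)\|>\|f(x)-f(z)\|+\gamma.$$
*For $0<p\le p_0(d)$, put $\varepsilon=\min(1,\gamma+\delta/p^2)$. There are $A\in\mathcal S$ with $\|A\|\le C$ and $b\in\mathbb R^d$ such that $\|f(x)-Ax-b\|\le C\varepsilon$ on $B_3$, outside a set of measure $Cp$. The constants depend only on $d$.*

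**Proof of Lemma 5.4**

We may assume $\varepsilon<1$, so that $\delta\le p^2\varepsilon$. Write $D(x,w)=\|f(x+w)-f(x)\|$.

*Equal distances.* Fix $x\in B_{20}$ and unit vectors $\theta,\theta'$, and give $[0,20]$ the measure $\nu(\mathrm dt)=t^{d-1}\mathrm dt$. Let
$$T=\{t:D(x,t\theta)>D(x,t\theta')+2\varepsilon\}.$$
Split $T$ into at most $3/\varepsilon$ parts according to the integer part of $D(x,t\theta')/\varepsilon$. If $s<t$ lie in the same part, then $(x,x+s\theta,x+t\theta')$ is discordant. By the Cauchy–Schwarz inequality, these pairs have $\nu\otimes\nu$-measure at least $\varepsilon\nu(T)^2/6$. Integrating in $x,\theta,\theta'$ gives $\int\nu(T)^2\le C\delta/\varepsilon\le Cp^2$, and hence $\int\nu(T)\le Cp$.

Now let $x,w,w'$ be random, with $\|w\|=\|w'\|$, and suppose that $(x,w)$ and $(x,w')$ have bounded densities on $B_{20}^2$. Comparing both vectors with a third one of the same length and of independent uniform direction, we get
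$$|D(x,w)-D(x,w')|\le4\varepsilon\quad\text{with probability at least }1-Cp.\tag{5.2}$$

*A random cross-polytope.* Take $x$ and $w_1$ independent and uniform in $B_{10}$. Complete $w_1$ uniformly at random to an orthogonal frame $w_1,\dots,w_d$ of common length $t$. Put $z_j^\pm=f(x\pm w_j)-f(x)$ and $r=\|z_1^+\|$. With probability at least $1-Cp$, for all $j\ne k$,
$$\|z_j^\pm\|=r+O(\varepsilon),\qquad\|z_k^\pm-z_j^+\|=\|z_k^\pm-z_j^-\|+O(\varepsilon),\qquad\|z_j^+-z_j^-\|\ge r-O(\varepsilon).$$
The first two relations come from (5.2). For the third, compare $D(x+w_j,-w_j)$ and $D(x+w_j,-2w_j)$ with $D(x+w_j,w)$, where $w$ is uniform in the shell $t<\|w\|<2t$. On $\{t^d\ge p\}$ the two triples involved have densities at most $C/p$. So one of them is discordant with probability at most $Cp+C\delta/p\le Cp$.

Put $\alpha_j=(z_j^+-z_j^-)/2$ and $\beta_j=(z_j^++z_j^-)/2$, and suppose that $r/\varepsilon$ exceeds a large constant. Taking differences of squares in the relations above gives
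$$\langle\alpha_j,\alpha_k\rangle=O(\varepsilon r)\ \ (j\ne k),\qquad\langle\alpha_j,\beta_k\rangle=O(\varepsilon r)\ \ (\text{all }j,k),\qquad r/3\le\|\alpha_j\|\le2r.$$
The $\alpha_j/r$ thus form a well-conditioned basis of $\mathbb R^d$, so $\beta_k=O(\varepsilon)$. The Gram matrix of the $\alpha_j$ is then $r^2\mathrm{Id}+O(\varepsilon r)$. Consequently
$$\|f(x+w_1)+f(x-w_1)-2f(x)\|\le C\varepsilon,\qquad\operatorname{dist}\big((z_1^+,\dots,z_d^+),\mathcal S\big)\le C\varepsilon.\tag{5.3}$$
These bounds are trivial when $r=O(\varepsilon)$.

*An affine approximation.* By (5.3), $f(y)+f(y')=2f(\frac{y+y'}2)+O(\varepsilon)$ on $B_{10}^2$, outside a set of measure $Cp$. Fix any $a\in B_4$ and apply this to the pairs $(y+a,y')$ and $(y,y'+a)$, which have the same midpoint. Fubini's theorem gives a vector $\chi(a)\in B_2$ such that
$$f(y+a)-f(y)=\chi(a)+O(\varepsilon)$$
for $y\in B_6$ outside a set of measure $Cp$. If $p_0$ is small, it follows that $\chi(a+a')=\chi(a)+\chi(a')+O(\varepsilon)$ for *all* $a,a'$ with $a,a',a+a'\in B_4$.

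Let $A$ be the linear map that agrees with $\chi$ on the canonical basis $(e_j)$. Put $\chi_0=\chi-A$ and $G=\sup_{0\le t\le1}\|\chi_0(te_j)\|$. Doubling gives $\|\chi_0(te_j)\|\le G/2+C\varepsilon$ for $t\le1/2$. Also $\chi_0(te_j)=-\chi_0((1-t)e_j)+O(\varepsilon)$. Hence $G\le C\varepsilon$, and approximate additivity gives $\chi_0=O(\varepsilon)$ on $B_4$.

By Fubini's theorem again, $f(y)=Ay+b+O(\varepsilon)$ on $B_3$ outside a set of measure $Cp$, for some $b$. Finally, with positive probability our cross-polytope satisfies (5.3), has $t\ge1$, and has its center and vertices in the good part of $B_3$. So $A$ is within $C\varepsilon$ of $\mathcal S$, and we replace it by a nearest element of $\mathcal S$. ■

### 5.3 Proof of Theorem 3.1

We work on $\Omega$. Let $m$ be an integer with $n/3\le m\le n-N-1$, and let $I=(m+\ell,m+N]$. The times in $I$ will serve as a test sample for what has been learned up to time $m$. The events used below hold for all such $m$ at once. For $u>m$, **A2** bounds both $\|Y_u-Y_{a_u}\|$ and $\|X_u-X_{a_u}\|$ by $\bar\rho$.

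Let $\iota(x)$ be the index of the nearest point to $x$ among $\xi_1,\dots,\xi_m$. By **R1** and **R4**,
$$u>m+\ell,\quad a_u\le m\quad\Longrightarrow\quad\iota=a_u\text{ on }B(\xi_u,\tau/4).\tag{5.4}$$

**Step 1. There are few candidates.** We construct an $\mathcal F_m$-measurable family of at most $\exp(n^{3\eta})$ pairs, called *candidates*. For every admissible $(\psi,y)$, some candidate $(\psi',y')$ will satisfy
$$\|\psi-\psi'\|_\infty\le\tau,\qquad\|Y_i-Y_i'\|\le C\tau\quad(i\le m).\tag{5.5}$$
The idea is that each $a_u$ tells the orbit which earlier piece to copy, much as in the Lempel–Ziv code [19].

If $u\le m$ is not exceptional, then $a_u$ is the index of the nearest point to $\xi_u$ among $\xi_1,\dots,\xi_{u-\ell}$, by **R1**, **R2** and **R4**. By **R3**, the sequence $(a_2,\dots,a_m)$ therefore belongs to an $\mathcal F_m$-measurable list of at most $(n^2+1)^{n^{2\eta}}$ sequences.

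For each sequence in the list, consider the pairs that satisfy **A2** up to time $m$. Sort them according to $\psi$, to $Y_1,\dots,Y_{\ell^3}$ and to $Y_m$, all at precision $\tau$. Keep one pair from each nonempty class. By (2.2) with $s>10d/\eta$, the number of pairs kept is as stated.

For two pairs in the same class, put $e_i=\|Y_i-Y_i'\|$. By (2.1),
$$e_j\le\epsilon_0\quad\Longrightarrow\quad e_j\le(e_{j+1}+\tau)/\kappa.\tag{5.6}$$
Suppose that $u\le m$ is the first time with $e_u>\epsilon_0$. Then $u>\ell^3$, and **A2** gives
$$e_u\le e_{a_u}+2\ell^{-1/d}\le(e_u+\tau)/\kappa+2\ell^{-1/d},$$
which is impossible for large $n$. So (5.6) applies at every time before $m$. Starting from $e_m\le\tau$ and going backwards, we obtain (5.5).

From now on, fix an admissible pair $(\psi,y)$ and its candidate $(\psi',y')$.

**Step 2. The Voronoi interpolant nearly intertwines $\phi$ and $\psi$.** Put $H(x)=Y_{\iota(x)}$, define $H'$ in the same way from the candidate, and let
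$$E=\{x:\|H'(\phi(x))-\psi'(H'(x))\|>(L+2)\bar\rho\}.$$
This set is $\mathcal F_m$-measurable. We claim that $\lambda(E)\le n^{-1+23\eta}$.

Suppose not. Apply Lemma 5.3(b) with $q=1$, $w=\mathbf 1_E$, $I_0=I_1=I$ and $Z(x)=B(x,3\bar\rho)\cup B(\phi(x),3\bar\rho)$. It yields at least $n^{20\eta}$ isolated times $u\in I$ with $\xi_u\in E$. By **R3** and **R5**, we can choose one for which $u$ and $u+1$ are not exceptional, and $\xi_u,\xi_{u+1}$ are farther than $3\bar\rho$ from $\xi_{m+1},\dots,\xi_{m+\ell}$.

Then $a_u\le m$ and $a_{u+1}\le m$. By (5.4), $H(\xi_u)=Y_{a_u}$ and $H(\phi(\xi_u))=Y_{a_{u+1}}$. As $Y_{u+1}=\psi(Y_u)$, we get
$$\|H(\phi(\xi_u))-\psi(H(\xi_u))\|\le(L+1)\bar\rho.$$
In view of (5.5), this contradicts $\xi_u\in E$, and the claim follows. Note also that
$$\|H\circ\phi-\psi\circ H\|\le(L+3)\bar\rho\quad\text{outside }E.\tag{5.7}$$

**Step 3. An exact semiconjugacy.** Let $R=n^{-(1-28\eta)/d}$, and let $k$ be the least integer with $\kappa^k\ge n^{30\eta}$. Then $L^k\lesssim1$ and $10R\kappa^{-k}\le\rho$. Put $\omega(y)=|\det\mathrm d\phi^k(y)|^{-1}\le\kappa^{-kd}$. The sum of $\omega$ over $\phi^{-k}(z)$ is the density of $X_{k+1}$ at $z$, so it is at least $1/C_0$.

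For $z_0$ in a fixed $R$-net of cardinality at most $n$, let $\mathcal Y(z_0)$ be the set of $y\in\phi^{-k}(z_0)$ such that $\iota$ is constant on $B(y,\rho)$. We first show that
$$\sum_{y\in\mathcal Y(z_0)}\omega(y)\ge cn^{-\eta}.\tag{5.8}$$
Distinct preimages of $z_0$ are at least $L^{-k}>2\rho$ apart. Hence
$$w=\kappa^{kd}\sum_{y\in\phi^{-k}(z_0)}\omega(y)\mathbf 1_{B(y,\rho)}$$
takes values in $[0,1]$, and $m\int w\ge cn^{-\eta}\kappa^{kd}$. Apply Lemma 5.3(b) with $I_0=I_1=[1,m]$ and $Z(x)=B(x,5\rho)$, and discard the exceptional times. The points $\xi_i$ having no other $\xi_j$, $j\le m$, within $5\rho$ then carry $w$-mass at least $cn^{-\eta}\kappa^{kd}$. A ball $B(y,\rho)$ contains at most one such point, and if it contains one, then $y\in\mathcal Y(z_0)$. This proves (5.8).

Now put
$$E^*=\bigcup_{0\le j<k}\phi^{-j}(E),\qquad\mathcal B=\Big\{z:\sum_{y\in\phi^{-k}(z)\cap E^*}\omega(y)\ge n^{-2\eta}\Big\}.$$
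By Lemma 5.1 and a change of variables, $\lambda(\mathcal B)\le n^{2\eta}\lambda(E^*)\le n^{-1+26\eta}$. So every ball of radius $R$ contains a point outside $E\cup\mathcal B\cup\phi^{-1}(\mathcal B)$. We claim that
$$z,z'\notin\mathcal B,\quad\|z-z'\|\le8R\quad\Longrightarrow\quad\|H(z)-H(z')\|\lesssim n^{-1/d}.\tag{5.9}$$
Take $z_0$ in the net within $R$ of $z$. Each $y\in\mathcal Y(z_0)$ defines an inverse branch $b_y:B(z_0,10R)\to B(y,\rho)$ of $\phi^k$, and $\omega\circ b_y\ge\omega(y)/2$ by Lemma 5.1. The points $y$ for which $b_y(z)$ or $b_y(z')$ lies in $E^*$ have total weight at most $4n^{-2\eta}$. By (5.8), some $y$ is not among them.

For this $y$ we have $H(b_y(z))=H(b_y(z'))$. Iterating (5.7) shows that $H(z)$ and $H(z')$ are both within $CL^k\bar\rho$ of the image of this point under $\psi^k$. This proves (5.9).

Choose a partition of unity subordinate to balls of radius $2R$ with centers outside $\mathcal B$. Let $h_0(x)$ be the corresponding weighted average of the values of $H$ at the centers. By (5.9), this defines a continuous map of $\mathbb T^d$. Its oscillation on balls of radius $R$ is $\lesssim n^{-1/d}$, and $\|h_0-H\|\lesssim n^{-1/d}$ outside $\mathcal B$. Using (5.7) at a point outside $E\cup\mathcal B\cup\phi^{-1}(\mathcal B)$ within $R$ of any given point, we obtain
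$$\|h_0\circ\phi-\psi\circ h_0\|_\infty\lesssim n^{-1/d}.$$

We now follow Shub's construction [17]. Lift $h_0$ to $\tilde h_0$, with $\tilde h_0(x+e)=\tilde h_0(x)+Me$ for $e\in\mathbb Z^d$. By connectedness, some lift $\Psi$ of $\psi$ satisfies $\|\tilde h_0\circ\Phi-\Psi\circ\tilde h_0\|_\infty\lesssim n^{-1/d}$. In particular, $MA_\phi=A_\psi M$. The maps $\Psi^{-j}\circ\tilde h_0\circ\Phi^j$ therefore have the same periodicity as $\tilde h_0$, and they converge geometrically.

Their limit $\tilde h$ is the lift of a continuous map $h$ with $\tilde h\circ\Phi=\Psi\circ\tilde h$. For some deterministic $\Lambda$ with $1\le\Lambda\lesssim1$,
$$\|\tilde h(x)-\tilde h(x')\|\le\Lambda(\rho+\|x-x'\|),\qquad\|h-H\|\le\Lambda\rho\ \text{ outside }\mathcal B.\tag{5.10}$$
Hence $\|M\|\le\Lambda$. Moreover, $\|\tilde h(x)-\tilde h(x')\|\le2\Lambda\kappa^{-j}$ whenever $L^j\|x-x'\|\le1$. By **R1**, this gives $\|h(\xi_i)-h(X_i)\|\le\tau$ for all $i\le n$.

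**Step 4. The two orbits match on $I$.** Call a time $u$ *matched* if $\|Y_u-h(X_u)\|\le\tau$. We show that the number of unmatched times in $I$ is $\lesssim1$.

The set $\mathcal B$ is determined by the candidate and by $\xi_1,\dots,\xi_m$. So, by Lemma 5.3(a), the number of $u\in I$ with $\xi_u\in\mathcal B$ is $\lesssim1$. Join $u$ to $a_u$ whenever both lie in $(m,m+N]$. By **R5**, every component of this graph has fewer than $\ell^3$ elements.

The least element $u_0$ of a component satisfies $a_{u_0}\le m$. If $u_0\in I$ and $\xi_{u_0}\notin\mathcal B$, then (5.4), (5.10) and **A2** give
$$\|Y_u-h(X_u)\|\lesssim n^{-1/d}$$
at $u_0$, and then throughout its component. This bound thus fails for $\lesssim1$ times in $I$. If it holds at $u,\dots,u+\ell$, then $u$ is matched by (2.1), because $(Y_i)$ and $(h(X_i))$ are both orbits of $\psi$.

It follows that $M\ne0$. Otherwise $\tilde h$ would be bounded, and its oscillation would satisfy $\kappa\operatorname{osc}\tilde h\le\operatorname{osc}\tilde h$. Then $h$ would be constant, and two matched times would contradict **A1** and the lower bound in **A2**.

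**Step 5. The map $h$ preserves almost all local comparisons.** Let $\mathcal Q$ be the set of $v\in\mathbb T^d$ with $qv=0$ for some integer $1\le q\le\Lambda^2$. Its cardinality is $\lesssim1$. For $v\in\mathcal Q$, let $W_v(h,\gamma)$ be the set of triples $(x,y,z)$ such that
$$\|x-y\|\le\rho,\qquad\|z-x-v\|\le\rho,\qquad\|x-y\|<\|x-z\|,$$
$$\|h(x)-h(y)\|>\|h(x)-h(z)\|+\gamma.$$
We claim that
$$\lambda\big(W_v(h,20\tau)\big)\lesssim n^{-3}\qquad(v\in\mathcal Q).\tag{5.11}$$

We first need a deterministic net. Consider all continuous semiconjugacies from $\phi$ to a member of $\mathcal E$ that satisfy the first bound in (5.10). Normalize their lifts by $\tilde h(0)\in[0,1)^d$, so that $\|\Psi(0)\|\le Cn$. Two of them with the same matrix $M$ satisfy
$$\kappa\|\tilde h-\tilde h'\|_\infty\le\|\tilde h-\tilde h'\|_\infty+\|\Psi-\Psi'\|_\infty,$$
and the left side is finite. By (2.2), these maps have a $\tau$-net of cardinality at most $\exp(n^{2\eta})$. If $h'$ is a point of this net within $\tau$ of $h$, then
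$$W_v(h,20\tau)\subset W:=W_v(h',16\tau)\subset W_v(h,12\tau).$$

Call a time $j$ *unusable* if it is unmatched, or if $\|X_i-X_j-v'\|\le10\rho$ for some $v'\in\mathcal Q$ and some $i$ with $0<|i-j|\le\ell$. By Lemma 5.1 and Markov's inequality, with probability tending to one only $\lesssim1$ times in $[1,n]$ have the second property. So $I$ contains $\lesssim1$ unusable times.

Apply Lemma 5.3(b) to $\mathbf 1_W$, with $z,y,x$ indexed by three successive subintervals of $I$ of length at least $N/4$, with $I_0=[1,n]$ and $Z=B(x,2\rho)$. By **R5**, each time belongs to $\lesssim1$ triples counted by $\mathbf 1_W$. If (5.11) failed for a large enough implied exponent, there would thus be an isolated triple of usable times $i<j<u$ with $(\xi_u,\xi_j,\xi_i)\in W$.

For this triple, no time other than $i,j,u$ has its point in $B(\xi_u,2\rho)$. Since $\xi_j$ is closer to $\xi_u$ than $\xi_i$ is, **R1** and **R4** give $a_u=j$. But the three times are matched, so
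$$\|Y_u-Y_j\|>\|Y_u-Y_i\|+4\tau.$$
This contradicts **A1** and proves (5.11).

**Step 6. The map $h$ is close to a similarity.** Let $\Gamma=K_0^{-1}\mathbb Z^d$, with $K_0=\lceil80\sqrt d/\rho\rceil$, and put $r=\sqrt d/K_0$. For $\alpha\in\Gamma$, apply Lemma 5.4 with $p=n^{-\eta}$ and $\gamma=n^{-2}$ to
$$f_\alpha(x)=\frac{\tilde h(\alpha+rx)-\tilde h(\alpha)}{C\Lambda r}.$$
By (5.11) with $v=0$, the sum over one period of the measures $\delta_\alpha$ of discordant triples is at most $Cr^{-3d}\lambda(W_0(h,20\tau))\lesssim1$. Hence $\sum_\alpha\varepsilon_\alpha\lesssim1$.

We obtain affine maps $S_\alpha$ with linear parts $A_\alpha\in\mathcal S$, $\|A_\alpha\|\lesssim1$, such that
$$\|\tilde h-S_\alpha\|\lesssim r\varepsilon_\alpha$$
on $B(\alpha,3r)$, outside a fraction $Cp$ of this ball. We choose them compatibly with the periodicity of $\tilde h$. If $\|\alpha-\beta\|\le2r$, a comparison on the overlap of the two balls gives
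$$\|A_\alpha-A_\beta\|\lesssim\varepsilon_\alpha+\varepsilon_\beta,\qquad\|S_\alpha-S_\beta\|\lesssim r(\varepsilon_\alpha+\varepsilon_\beta)\ \text{ on }B(\alpha,r).$$

Glue the $S_\alpha$ with a smooth partition of unity, made of translates of one bump of scale $r$ and subordinate to the balls $B(\alpha,r)$. Call the result $\bar h$, and put $\varepsilon_\alpha^*=\sum_{\|\beta-\alpha\|\le2r}\varepsilon_\beta$. On $B(\alpha,r)$,
$$\|\bar h-S_\alpha\|\lesssim r\varepsilon_\alpha^*,\qquad\|\mathrm d\bar h-A_\alpha\|\lesssim\varepsilon_\alpha^*,\qquad\|\mathrm d^2\bar h\|\lesssim\varepsilon_\alpha^*/r.$$
Summing over $\alpha$, we get
$$\|\mathrm d\bar h\|_\infty\lesssim1,\qquad\int_{\mathbb T^d}\operatorname{dist}(\mathrm d\bar h,\mathcal S)\lesssim n^{-1},\qquad\int_{\mathbb T^d}\|\mathrm d^2\bar h\|\lesssim n^{-(d-1)/d}.\tag{5.12}$$
By Markov's inequality, we also have $\|\tilde h-\bar h\|\lesssim n^{-1}$ outside a set of measure $Cp$.

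Write $\bar h(x)=Mx+F(x)$, with $F$ periodic. The Sobolev inequality and the last bound in (5.12) give $\int\|\mathrm dF\|^{d/(d-1)}\lesssim n^{-1}$. Since $d/(d-1)\le2$ and $\|\mathrm dF\|_\infty\lesssim1$, it follows that $\int\|\mathrm dF\|^2\lesssim n^{-1}$.

We can now linearize, as in the stability theory of conformal maps (Reshetnyak [14]). Let $\operatorname{dev}$ denote the trace-free part of a matrix. Since $\operatorname{dev}(A^TA)=0$ for $A\in\mathcal S$, (5.12) yields
$$\int\big\|\operatorname{dev}(M^TM)+\operatorname{dev}(M^T\mathrm dF+\mathrm dF^TM)\big\|\lesssim n^{-1}.$$
The second term has mean zero, so $\|\operatorname{dev}(M^TM)\|\lesssim n^{-1}$. As $d\cdot\operatorname{dev}(M^TM)$ is an integer matrix, it vanishes. Thus $M^TM=\mu^2\mathrm{Id}$ for an integer $\mu^2$ with $1\le\mu^2\le\Lambda^2$.

The field $G=M^TF$ then satisfies $\int\|\operatorname{dev}(\mathrm dG+\mathrm dG^T)\|\lesssim n^{-1}$. This differential operator has an injective symbol when $d\ge2$. Indeed, in Hilbert–Schmidt norm,
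$$\|\operatorname{dev}(b\otimes e+e\otimes b)\|^2=2\|b\|^2\|e\|^2+(2-4/d)\langle b,e\rangle^2.$$
So $G-\int G$ is recovered from $\operatorname{dev}(\mathrm dG+\mathrm dG^T)$ by a Fourier multiplier that is smooth away from $0$ and homogeneous of degree $-1$. Its kernel on $\mathbb T^d$ is integrable, because its dyadic pieces have $L^1$ norms $O(2^{-j})$. Therefore $\int\|F-\int F\|\lesssim n^{-1}$.

Put $\tilde g(x)=Mx+\int F$, and let $g$ be the induced map of $\mathbb T^d$. By Markov's inequality,
$$\|\tilde h-\tilde g\|\lesssim n^{-1}\quad\text{outside a periodic set }\mathcal N\text{ of measure at most }Cn^{-\eta}.\tag{5.13}$$

**Step 7. The similarity is an isometry.** Suppose that $\mu>1$. Then $|\det M|\ge2$, so $Mv=0$ for some $v\ne0$ in $\mathbb T^d$. Since $\mu^2v=M^TMv=0$, we have $v\in\mathcal Q$ and $\|v\|\ge\Lambda^{-2}>2\rho$.

Consider the triples with $\rho/2\le\|x-y\|\le\rho$ and $\|z-x-v\|\le\rho/4$. They have measure $c\rho^{2d}$, and at least half of them have all three points outside $\mathcal N$. For these, (5.13) gives
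$$\|h(x)-h(y)\|\ge\mu\rho/2-o(\rho),\qquad\|h(x)-h(z)\|\le\mu\rho/4+o(\rho).$$
They all lie in $W_v(h,20\tau)$. This contradicts (5.11), because $\rho^{2d}=n^{-2-2\eta}$. Hence $\mu=1$ and $g$ is an isometry.

**Step 8. Conclusion.** The function $\Xi=\Psi\circ\tilde g-\tilde g\circ\Phi$ is periodic, and $\|\mathrm d^s\Xi\|_\infty\le2L_s$. By (5.13) and the semiconjugacy relation, $\|\Xi\|\lesssim n^{-1}$ outside $\mathcal N\cup\phi^{-1}(\mathcal N)$. This set occupies at most half of any ball of radius $Cn^{-\eta/d}$.

A polynomial of degree less than $s$ that is bounded by $\beta$ on half of a ball is bounded by $C_s\beta$ on the whole ball (Brudnyi and Ganzburg [4]). Applying this to the Taylor polynomials of $\Xi$, with $s\ge d/\eta$, gives $\|\Xi\|_\infty\lesssim n^{-1}$. Moreover,
$$\kappa\|\tilde h-\tilde g\|_\infty\le\|\tilde h-\tilde g\|_\infty+\|\Xi\|_\infty,$$
so that $\|h-g\|_\infty\lesssim n^{-1}$.

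It remains to vary $m$. If two values of $m$ differ by at most $N/2$, their intervals $I$ share at least $N/3$ times. By Step 4 and **R5**, the two corresponding maps $h$ agree within $2\tau$ on a $2n^{-1/(2d)}$-dense set. By (5.10) they agree within $\epsilon_0$ everywhere, and by (2.1) they are equal.

So $h$ does not depend on $m$. Since $Cn^{2\eta}$ intervals $I$ cover $[n/2,n-1]$, all but $\lesssim1$ times in $[n/2,n]$ are matched. Taking $\eta$ small in terms of $\epsilon$ proves (a) and (b). ■

### 5.4 Proof of Theorem 3.2

*Choice of $V$.* Fix $k$ such that $\phi^k$ has at least two fixed points. They are finite in number [17]. For $\psi$ near $\phi$, let $\Theta(\psi)$ be the least distance between two distinct fixed points of $\psi^k$. Take a closest pair $z,z'$ for $\phi$. Let $V(z)$ be the unit vector along a shortest segment from $z$ to $z'$, and let $V$ vanish at the other fixed points of $\phi^k$. Then $\Theta(\phi_t)=\Theta(\phi)-t$ for small $t\ge0$.

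If $\psi,\psi'$ are uniformly close members of a class $\mathcal E$, every fixed point of $\psi^k$ is within $C\|\psi-\psi'\|_\infty$ of a fixed point of $\psi'^k$. This follows from the contraction principle, applied to an inverse branch. As $\Theta$ is invariant under isometric conjugacy, we obtain
$$|t-t'|\le C\Delta(\phi_t,\phi_{t'})\qquad(0\le t,t'\le t_0).\tag{5.14}$$

*Reduction to a count.* Let $(X_i)$ have law $P_\phi$. The sequence $(h_t(X_i))$ is an orbit of $\phi_t$. For small $t_0$, the law $P_{\phi_t}$ is at most twice the law of this sequence.

Let $K_n$ be the number of intervals into which $[0,t_0]$ must be cut so that, apart from finitely many $t$, the indices of $(h_t(X_i))_{i\le n}$ are constant on each interval. An estimator takes one value on each of them. By (5.14), the set of $t$ at which its error is at most $\beta$ has measure at most $CK_n\beta$. Hence, for every $K$,
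$$\frac1{t_0}\int_0^{t_0}P_{\phi_t}\big(\Delta(\hat\psi_n,\phi_t)\le\beta\big)\,\mathrm dt\le2P_\phi(K_n>K)+CK\beta/t_0.$$
It is therefore enough to show that $K_n\le C/\epsilon_n$ with probability at least $7/8$. We work on $\Omega$.

*The case $d\ge2$.* For small $t_0$, an index $j<u$ can be selected at time $u$ for some $t$ only if
$$\|X_u-X_j\|\le2\|X_u-X_{a_u}\|.$$
Call such a pair $(j,u)$ a contender. For fixed $j$, the contenders with $r\le\|X_u-X_j\|\le2r$ have their points $X_u$ pairwise at least $r/2$ apart, so their number is bounded. By **R1**, there are at most $Cn\log n$ contenders in all.

Each function $t\mapsto\|h_t(X_u)-h_t(X_j)\|^2$ is the minimum of boundedly many polynomials of degree at most two. The lower envelope of $J$ such polynomials has at most $2J-1$ pieces (Sharir and Agarwal [16]). Summing over $u$ gives $K_n\le Cn\log n$.

*The case $d=1$.* The cyclic order of the points does not depend on $t$. Let $s_-$ and $s_+$ be the lengths of the arcs from $X_u$ to its two adjacent points among $X_1,\dots,X_{u-1}$. Under $h_t$ they become affine functions of $t$, equal to
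$$s_\pm\big(1+tV'(X_u)\big)+O(s_\pm^2).$$
So the index selected at time $u$ changes at most once, and only if $|s_+-s_-|\le C(s_++s_-)^2$. By **R2**, $s_++s_-\le2\ell^2/u$.

By Lemma 5.1, the expected number of times $u$ at which one of the two adjacent points has an index larger than $u-\ell$ is at most $C\sum_u\ell^3/u\le C\ell^3\log n$.

At any other time with a change, **R1** shows that $\xi_u$ lies within $Cs^2+C\kappa^{-\ell/2}$ of the midpoint of a gap of $\{\xi_1,\dots,\xi_{u-\ell}\}$ of length $s\le3\ell^2/u$. The set of such points is $\mathcal F_{u-\ell}$-measurable and has measure at most $C\ell^2/u$. By Lemma 5.1, the expected number of these times is at most $C\ell^2\log n$.

Markov's inequality now gives $K_n\le C(\log n)^7$ with probability at least $7/8$. ■
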